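\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{On the Recovery Complexity of Test-Time Adaptation:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-time adaptation (TTA) updates a deployed model from unlabeled data, and its
recovery complexity counts the steps needed to regain a target accuracy after a
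distribution shift. The main result of \citet{zhou26} is a pair of bounds on
this quantity: a minimax lower bound, and an upper bound for proxy-gradient
descent. We give a short, self-contained proof of both. The lower bound follows
from a perfectly aligned instance, a biased coin, and one use of the
Cauchy--Schwarz inequality. The upper bound follows from one inequality for the
optimality gap, used once before the shift and once after it. No biased hard
instance, Gaussian truncation, relative entropy, mixing inequality, or stability
estimate for the proxy optimum is needed. The resulting constants are explicit,
and the lower bound does not weaken as the misalignment grows.
\end{abstract}

\section{Introduction}

A trained model can lose much of its accuracy when the test distribution moves.
Test-time adaptation responds by descending an unsupervised proxy loss on the
incoming data \citep{sun20,wang21}. To describe how fast this can work,
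\citet{zhou26} introduced the $(\epsilon,\delta)$-recovery complexity $\tau$.
Their main result, stated as their Theorems~3.3 and~3.9, consists of the bounds
\begin{equation}\label{eq:target}
\tau\ge\Omega\!\left(\frac{C_\phi}{B\alpha\bigl(\sqrt{\zeta+2\alpha\epsilon}+\sqrt\zeta\bigr)^2}\right),
\qquad
\tau\le\mathcal O\!\left(\frac{C_\phi}{B\alpha^2\epsilon}\log\frac{\Delta_W+\epsilon}{\epsilon}\right).
\end{equation}
The first holds for every algorithm in the worst case, and the second for
stochastic gradient descent on the proxy. Here $(\alpha,\zeta)$ measures the
alignment of the proxy with the task, $B$ is the batch size, $C_\phi$ measures
temporal correlation, and $\Delta_W$ bounds the shift.

The original proofs, which are the only ones we know, treat misalignment,
correlation, and the moving proxy optimum with a separate tool each. Much of
that work can be avoided. The lower bound is largest at $\zeta=0$, and an
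instance with $\zeta=0$ is admissible for every $\zeta$. The upper bound is
stated in a regime where the bound on the gradient norm already implies the
variance estimate obtained from mixing. Finally, the excess risk is dominated by
the ordinary optimality gap, which does not involve the proxy optimum.

In this work, we combine these observations with classical arguments, credited
in Section~\ref{sec:related}. Table~\ref{tab:compare} lists the steps that
disappear. Our contributions are the following.
\begin{enumerate}
\item We prove the lower bound in a form free of $\zeta$, which implies the
original form for all $\zeta\ge0$ (Theorem~\ref{thm:lower}, proved in
Appendix~\ref{app:lower}).
\item We prove the upper bound without using mixing, strong convexity of the
proxy, or Lipschitz dependence of the proxy on the data
(Theorem~\ref{thm:upper}, proved in Appendix~\ref{app:upper}).
\end{enumerate}
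Neither proof relies on a lemma of \citet{zhou26} or on a quoted convergence or
testing theorem.

\begin{table}[t]
\centering\small
\caption{Steps of the original proofs and their replacements.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}lp{0.50\linewidth}p{0.33\linewidth}@{}}
\toprule
Bound & \citet{zhou26} & This paper\\
\midrule
Lower & A biased proxy, its alignment check, and a separation radius depending
on $\zeta$ & $\psi=\alpha\ell$ and the sign of $\theta$\\[2pt]
& A truncated Gaussian channel, the KL chain rule, and Pinsker's inequality
& A coin and Cauchy--Schwarz\\
\midrule
Upper & A covariance inequality and the effective batch size (Lemma~B.1,
Proposition~2.9) & $\|g_t\|\le G$\\[2pt]
& Stability of the proxy optimum (Lemma~E.3)
& Uniformly close functions have close minimum values\\[2pt]
& A relative PL inequality and a floor for the signed excess risk (Lemma~D.1)
& A nonnegative gap\\
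\bottomrule
\end{tabular}
\end{table}

\section{Test-Time Adaptation Formulation}

This section recalls the setting of \citet{zhou26} for a single shift, which is
the case that recovery complexity concerns.

\subsection{Losses and Competitive Target}

At time $t=1$ the data distribution changes from $\cP^\circ$ to $\cP$, and then
stays fixed. Parameters lie in the closed ball $\N$ of radius $r$ about the
initial point $\theta_1$. The task loss $\ell(\theta;x,y)$ and the proxy loss
$\psi(\theta;x)$ have expectations $\ell(\theta),\psi(\theta)$ under $\cP$, and
$\ell^\circ(\theta),\psi^\circ(\theta)$ under $\cP^\circ$. Let $\theta^\star$
and $\theta^\circ$ minimize $\psi$ and $\psi^\circ$ over $\N$. As in the
original setting, both are interior points. The excess risk at time $t$ is
\[
\mathcal E_t:=\ell(\theta_t)-\ell(\theta^\star).
\]
The next two assumptions hold on $\N$ for each distribution in the stream, that
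is, for $\cP^\circ$ and $\cP$.

\begin{assumption}[$(\alpha,\zeta)$-Alignment]\label{ass:align}
With $\alpha>0$ and $\zeta\ge0$, we have
$\langle\nabla\psi,\nabla\ell\rangle\ge\alpha\|\nabla\ell\|^2-\zeta$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
\leavevmode
\begin{enumerate}
\item[(a)] The task loss is $L$-smooth in $\theta$, is $L_x$-Lipschitz in the
data, and obeys the Polyak--\L{}ojasiewicz (PL) inequality
$\|\nabla\ell\|^2\ge2\mu(\ell-\min_\N\ell)$ with $\mu>0$. The iterates stay in
$\N$.
\item[(b)] The proxy loss is $L$-smooth and $\mu$-strongly convex in $\theta$.
As functions of the data, $\psi$ is $L_x$-Lipschitz and $\nabla\psi$ is
$L_{\nabla\psi}$-Lipschitz. Per-sample gradients of either loss have norm at
most $G$ and variance at most $\sigma^2$.
\end{enumerate}
\end{assumption}

\subsection{Test Stream and Oracle}

\begin{assumption}[Shift and Temporal Correlation]\label{ass:stream}
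The Wasserstein-1 distance satisfies $W_1(\cP^\circ,\cP)\le\Delta_W$. For some
$\varrho\in[0,1)$ and all $i\ge1$, we have $\phi(i)\le\varrho^i$. Here $\phi(i)$
is the supremum of $|\Prob(A'\mid A)-\Prob(A')|$ over times $t$, non-null events
$A$ of the stream up to $t$, and events $A'$ of the stream from $t+i$ onward.
\end{assumption}

\citet{zhou26} allow jumps of size $\Delta_W$ in a quantized stream and of size
$\Delta_W/2$ in the raw one. Our upper bound allows $\Delta_W$, while our hard
instances are piecewise constant and jump by at most $\Delta_W/2$. Both
conventions are therefore covered. Set
\[
C_\phi:=1+\frac{4\sqrt\varrho}{1-\sqrt\varrho},\qquad v:=\frac{\sigma^2C_\phi}{B}.
\]

\begin{definition}[Stochastic Proxy-Gradient Oracle]\label{def:oracle}
An algorithm computes $\theta_t$ from $g_1,\dots,g_{t-1}$ and its own
randomness. It then receives a response $g_t$ with
\[
\E[g_t\mid\text{past}]=\nabla\psi(\theta_t),\qquad
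\E\bigl[\|g_t-\nabla\psi(\theta_t)\|^2\mid\text{past}\bigr]\le v,\qquad
\|g_t\|\le G.
\]
An \emph{instance} consists of the losses, the ball, the stream, and such an
oracle.
\end{definition}

\begin{remark}[Scope of the Oracle Model]
This is the model in which both original proofs work. The mini-batch gradients
of their Definition~3.8 satisfy these conditions. Their lower bound specifies a
noise channel of variance $v$ separately from the data, and so does ours.
Appendix~\ref{app:stream} is a supplement on the variant in which $g_t$ must be
an actual average over correlated samples.
\end{remark}

\section{$(\epsilon,\delta)$-Recovery Complexity}

This section states the two bounds with explicit constants and derives
\eqref{eq:target} from them.

\begin{definition}[Recovery Complexity, \citealp{zhou26}]
For an algorithm and an instance,
\[
\tau(\epsilon,\delta):=\inf\bigl\{t\ge1:\ \Prob(\mathcal E_u>\epsilon)\le\delta
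\text{ for all }u\ge t\bigr\}.
\]
\end{definition}

Throughout, $\epsilon>0$, $\delta\in(0,1/2)$, and
$c_\delta:=\log\frac1{4\delta(1-\delta)}>0$.

\subsection{Problem-Level Minimax Lower Bound}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Fix $\alpha,\sigma>0$, $\zeta\ge0$, $B\ge1$, $\varrho\in[0,1)$, and
$\Delta_W\ge2\sqrt\epsilon$. There are two instances satisfying
Assumptions~\ref{ass:align}--\ref{ass:stream}, with the same losses, ball, and
pre-shift distribution, such that every algorithm has
\[
\tau(\epsilon,\delta)\ \ge\ 1+\frac{c_\delta\,\sigma^2C_\phi}{4B\alpha^2\epsilon}
\]
on at least one of them.
\end{theorem}

\begin{remark}[Recovering the Original Lower Bound]
Theorem~3.3 of \citet{zhou26} assumes
$\Delta_W\ge2\sqrt{\zeta/\alpha+2\epsilon}+2\sqrt{\zeta/\alpha}$, which implies
our hypothesis. Since
\[
\alpha\bigl(\sqrt{\zeta+2\alpha\epsilon}+\sqrt\zeta\bigr)^2\ge2\alpha^2\epsilon,
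\]
the first bound in \eqref{eq:target} follows with constant
$c_\delta\sigma^2/2$. This constant depends only on $\delta$ and $\sigma$, as
required. When $\zeta\gg\alpha\epsilon$, our bound is larger than the original
by a factor of order $\zeta/(\alpha\epsilon)$.
\end{remark}

\begin{remark}[Constants of the Hard Instances]
As in the original proof, the construction determines the regularity constants.
The two losses have the same curvatures as there, namely $1$ and $\alpha$. The
gradient bound $G$ tends to $\sqrt v$ as $\epsilon\to0$.
\end{remark}

\subsection{Algorithm-Level Upper Bound}

\begin{definition}[TTA Baseline]
The baseline fixes $\eta>0$ and sets $\theta_{t+1}=\theta_t-\eta g_t$.
\end{definition}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{ass:align} and~\ref{ass:reg}(a) hold. Suppose that
$W_1(\cP^\circ,\cP)\le\Delta_W$, that
$\ell^\circ(\theta_1)-\ell^\circ(\theta^\circ)\le\epsilon$, and that
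$\zeta/(\alpha\mu)\le\epsilon\delta/2$. Then the baseline with
$\eta=\min\bigl\{\frac{\alpha\mu\epsilon\delta}{LG^2},\frac1{2\alpha\mu}\bigr\}$
satisfies
\[
\tau(\epsilon,\delta)\ \le\ 1+\left\lceil
\frac{LG^2}{2\alpha^2\mu^2\epsilon\delta}\,
\log\frac{4(\epsilon+L_x\Delta_W)}{\epsilon\delta}\right\rceil .
\]
\end{theorem}

\begin{remark}[Recovering the Original Upper Bound]
Theorem~3.9 of \citet{zhou26} also assumes the canonical regime
$G^2\le\sigma^2C_\phi/B$. Substituting this inequality gives
\[
\tau\le\mathcal O\!\left(\frac{C_\phi}{B\alpha^2\epsilon\delta}
\log\frac{\Delta_W+\epsilon}{\epsilon\delta}\right),
\]
with a constant depending only on $L,\mu,L_x,\sigma$. This is the precise form
of their theorem, given at the end of their Appendix~D, and fixing $\delta$
yields the second bound in \eqref{eq:target}. As in their derivation, the
$\mathcal O$ absorbs the first step and the rounding, and the logarithm in
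\eqref{eq:target} is understood to be at least a positive constant.
\end{remark}

\section{Related Work}\label{sec:related}

\subsection{Test-Time Adaptation}

\citet{sun20} showed that positive correlation between proxy and task gradients
makes an adaptation step useful. The framework used here and the bounds
\eqref{eq:target} are due to \citet{zhou26}; \citet{niu26} survey the
surrounding theory. From the original proofs we keep the pair of translated
quadratics and the plan of a descent recursion followed by Markov's inequality.
We also keep the idea, from their Lemma~D.1, of evaluating alignment at a proxy
optimum. They apply it after the shift. Applying it before the shift is what
removes the need to compare the two optima.

\subsection{Stochastic Optimization and Testing}

Oracle lower bounds go back to \citet{ny83}. Bernoulli oracles appear in
\citet{agarwal12}, and \citet{hazan14} pair biased coins with quadratic losses.
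Those two papers argue through relative entropy. Our Cauchy--Schwarz step is
the classical proof of Le Cam's inequality for the Hellinger affinity
\citep[Section~2.4]{tsybakov09}. The descent recursion is the standard one under
the PL inequality \citep{karimi16}, extended to biased gradients by
\citet{ajalloeian20} and \citet{demidovich23}. In particular,
Assumption~\ref{ass:align} is the first-moment half of the Biased ABC condition
in the latter paper. Persistent two-state chains, used in
Appendix~\ref{app:stream}, are a known source of lower bounds under Markovian
noise \citep{beznosikov23,sarkar26}. None of these tools is new. Our
contribution is to reduce the recovery bounds to their most basic forms.

\section{Conclusion}

We gave elementary proofs of both recovery-complexity bounds of
\citet{zhou26}. The lower bound comes down to guessing the direction of a
coin's bias, and the upper bound to the contraction of one nonnegative gap.

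\paragraph{Future Work and Limitations.}
We prove the two inequalities but do not claim that they are tight in every
parameter. The upper bound hides $L$ and $\mu$, which depend on $\alpha$ in the
hard instances, both here and in the original paper. The two bounds also differ
in their dependence on $\delta$. We retain the assumption that the iterates stay
in $\N$. The transfer to learnability and regret in Section~4 of
\citet{zhou26} takes a recovery bound as its input, and we do not revisit it.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2012)]{agarwal12}
A.~Agarwal, P.~L. Bartlett, P.~Ravikumar, and M.~J. Wainwright.
Information-theoretic lower bounds on the oracle complexity of stochastic convex
optimization. \emph{IEEE Transactions on Information Theory}, 58(5):3235--3249,
2012.

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian20}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients.
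arXiv:2008.00051, 2020.

\bibitem[Beznosikov et~al.(2023)]{beznosikov23}
A.~Beznosikov, S.~Samsonov, M.~Sheshukova, A.~Gasnikov, A.~Naumov, and
E.~Moulines. First order methods with Markovian noise: from acceleration to
variational inequalities. arXiv:2305.15938, 2023.

\bibitem[Demidovich et~al.(2023)]{demidovich23}
Y.~Demidovich, G.~Malinovsky, I.~Sokolov, and P.~Richt\'arik. A guide through
the zoo of biased SGD. arXiv:2305.16296, 2023.

\bibitem[Hazan and Kale(2014)]{hazan14}
E.~Hazan and S.~Kale. Beyond the regret minimization barrier: optimal algorithms
for stochastic strongly-convex optimization. \emph{Journal of Machine Learning
Research}, 15:2489--2512, 2014.

\bibitem[Karimi et~al.(2016)]{karimi16}
H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and
proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. In
\emph{ECML PKDD}, 2016.

\bibitem[Nemirovski and Yudin(1983)]{ny83}
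A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.

\bibitem[Niu et~al.(2026)]{niu26}
S.~Niu, G.~Chen, Y.~Chen, et~al. A survey on self-improving test-time
intelligence: feedback-driven adapting, learning, and scaling at inference.
arXiv:2609.01679, 2026.

\bibitem[Sarkar et~al.(2026)]{sarkar26}
D.~Sarkar, A.~Chakrabartty, and V.~Aggarwal. High-probability PL-SGD with
Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

\bibitem[Sun et~al.(2020)]{sun20}
Y.~Sun, X.~Wang, Z.~Liu, J.~Miller, A.~A. Efros, and M.~Hardt. Test-time
training with self-supervision for generalization under distribution shifts. In
\emph{ICML}, 2020.

\bibitem[Tsybakov(2009)]{tsybakov09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang et~al.(2021)]{wang21}
D.~Wang, E.~Shelhamer, S.~Liu, B.~Olshausen, and T.~Darrell. Tent: fully
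test-time adaptation by entropy minimization. In \emph{ICLR}, 2021.

\bibitem[Zhou et~al.(2026)]{zhou26}
Z.~Zhou, M.~Yang, S.-Y. Tian, K.-Y. Yu, L.-Z. Guo, and Y.-F. Li. On the
learnability of test-time adaptation: a recovery complexity perspective. In
\emph{ICML}, 2026. arXiv:2605.28057.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\textbf{Constructing the instances.}
Take $\theta_1=0$, $r=3\sqrt\epsilon$, inputs
$x\in[-\sqrt\epsilon,\sqrt\epsilon]$, a constant label, and
\[
\ell(\theta;x)=\tfrac12(\theta-2x)^2,\qquad\psi=\alpha\ell .
\]
In instance $s\in\{+1,-1\}$, the input equals $0$ before the shift and
$s\sqrt\epsilon$ after it. Put $M=\sqrt{v+4\alpha^2\epsilon}$ and
$b=2\alpha\sqrt\epsilon/M<1$. The oracle draws independent signs
$Z_t\in\{\pm1\}$ of mean $sb$ and returns
\[
g_t=\alpha\theta_t-MZ_t .
\]
This response has conditional mean
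$\alpha(\theta_t-2s\sqrt\epsilon)=\nabla\psi(\theta_t)$ and conditional variance
$M^2(1-b^2)=v$.

Alignment holds for every $\zeta\ge0$ because $\psi=\alpha\ell$. The shift has
size $\sqrt\epsilon\le\Delta_W/2$, and $\phi\equiv0$. Since
$|\theta-2x|\le5\sqrt\epsilon$, regularity and $|g_t|\le G$ hold with
\[
L=\max\{1,\alpha\},\quad\mu=\min\{1,\alpha\},\quad L_x=10L\sqrt\epsilon,\quad
L_{\nabla\psi}=2\alpha,\quad G=\sqrt v+5L\sqrt\epsilon .
\]
The optima $\theta^\circ=\theta_1$ and $\theta^\star=2s\sqrt\epsilon$ are
interior. If $s\theta_t\le0$, then $\mathcal E_t\ge2\epsilon>\epsilon$, so
recovery requires the correct sign.

\medskip\noindent\textbf{Guessing the sign.}
Let $n+1$ be the larger of the algorithm's two recovery complexities, which we
may assume finite. The iterate $\theta_{n+1}$ is a function of
$z=(Z_1,\dots,Z_n)$ and the algorithm's own randomness, and this function is the
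same in both instances. Let $q(z)$ be the probability that $\theta_{n+1}\le0$
given $z$, and let $p_\pm(z)=\prod_{i=1}^n\frac{1\pm bz_i}{2}$ be the two laws
of $z$. Each instance fails with probability at most $\delta$, so
\[
\omega:=\sum_z\min(p_+,p_-)\le\sum_z\bigl(q\,p_++(1-q)\,p_-\bigr)\le2\delta<1 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Bigl(\sum_z\sqrt{p_+p_-}\Bigr)^2
\le\sum_z\min(p_+,p_-)\sum_z\max(p_+,p_-)
=\omega(2-\omega)\le4\delta(1-\delta).
\end{equation}
The product $p_+(z)p_-(z)=4^{-n}(1-b^2)^n$ is the same for all $2^n$ strings, so
the left side equals $(1-b^2)^n=(1+4\alpha^2\epsilon/v)^{-n}$. Taking logarithms
gives
\[
c_\delta\le n\log\Bigl(1+\frac{4\alpha^2\epsilon}{v}\Bigr)
\le\frac{4\alpha^2\epsilon\,n}{v},
\]
which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $F=\ell-\min_\N\ell$ and $F^\circ=\ell^\circ-\min_\N\ell^\circ$. Alignment,
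the PL inequality, and $\zeta\le\alpha\mu\epsilon\delta/2$ give
\begin{equation}\label{eq:key}
\langle\nabla\psi,\nabla\ell\rangle\ge2\alpha\mu\,(F-\epsilon\delta/4)
\quad\text{on }\N,
\end{equation}
and the same holds for $\psi^\circ,\ell^\circ,F^\circ$.

\medskip\noindent\textbf{Before the shift.}
Since $\nabla\psi^\circ(\theta^\circ)=0$, inequality \eqref{eq:key} gives
$F^\circ(\theta^\circ)\le\epsilon\delta/4$, and hence
$F^\circ(\theta_1)\le2\epsilon$. Integrating the Lipschitz bound against
couplings of $\cP^\circ$ and $\cP$ gives $|\ell-\ell^\circ|\le L_x\Delta_W$ on
$\N$. The two minimum values then also differ by at most $L_x\Delta_W$, so
\begin{equation}\label{eq:init}
F(\theta_1)\le2(\epsilon+L_x\Delta_W).
\end{equation}

\noindent\textbf{After the shift.}
By smoothness and $\|g_t\|\le G$, followed by \eqref{eq:key} and
$L\eta G^2\le\alpha\mu\epsilon\delta$,
\begin{align*}
\E[F(\theta_{t+1})\mid\text{past}]
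&\le F(\theta_t)-\eta\langle\nabla\psi(\theta_t),\nabla\ell(\theta_t)\rangle
+\tfrac12L\eta^2G^2\\
&\le F(\theta_t)-2\eta\alpha\mu\bigl(F(\theta_t)-\epsilon\delta/2\bigr).
\end{align*}
Put $\kappa=2\alpha^2\mu^2\epsilon\delta/(LG^2)$. Then
$1-2\eta\alpha\mu=\max\{1-\kappa,0\}$ lies in $[0,e^{-\kappa}]$. Subtracting
$\epsilon\delta/2$, taking expectations, and iterating gives
\[
\E F(\theta_t)\le\epsilon\delta/2+e^{-\kappa(t-1)}F(\theta_1).
\]
By \eqref{eq:init}, the right side is at most $\epsilon\delta$ whenever
$t-1\ge\kappa^{-1}\log\frac{4(\epsilon+L_x\Delta_W)}{\epsilon\delta}$. Since
$F\ge0$ and $\mathcal E_t\le F(\theta_t)$, Markov's inequality gives
$\Prob(\mathcal E_t>\epsilon)\le\delta$ for all such $t$.
\end{proof}

\section{Two Variants of the Model}\label{app:stream}

The proofs above are complete. This appendix shows how they respond to two
changes in the model.

\subsection{No Alignment Before the Shift}

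Suppose that alignment and the PL inequality are assumed only for $\cP$. If
Assumption~\ref{ass:reg}(b) is restored, Theorem~\ref{thm:upper} still holds
with $L_x$ replaced by $(1+2L^2/\mu^2)L_x$.

Only \eqref{eq:init} needs a new argument. Write $D=L_x\Delta_W$. From
$|\psi-\psi^\circ|\le D$ we get $\psi(\theta^\circ)-\psi(\theta^\star)\le2D$, so
$\|\theta^\circ-\theta^\star\|^2\le4D/\mu$ by strong convexity. Alignment at
$\theta^\star$ gives $\|\nabla\ell(\theta^\star)\|^2\le\zeta/\alpha$. The PL
inequality and smoothness then give
\[
F(\theta_1)\le\epsilon+2D+F(\theta^\circ)
\le\epsilon+2D+\frac{\zeta/\alpha+4L^2D/\mu}{\mu}
\le2\bigl(\epsilon+(1+2L^2/\mu^2)D\bigr).
\]

\subsection{Batch Averages of a Correlated Stream}

Now replace Definition~\ref{def:oracle} by the requirement that $g_t$ be the
average proxy gradient over the $t$-th block of $B$ consecutive samples.

\begin{proposition}[Lower Bound for Batch Averages]
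Let $\Delta_W\ge2\sqrt{2\epsilon}$ and $H=c_\delta\sigma^2/(4\alpha^2\epsilon)$.
Suppose that $C_\phi\le B$ or $H\ge2$. There are two streams satisfying
Assumptions~\ref{ass:align}--\ref{ass:stream}, with $\phi(i)\le\varrho^i$ for
samples as well as batches, such that every algorithm has
$\tau\ge1+C_\phi H/(16B)$ on one of them.
\end{proposition}

\begin{proof}
Use the construction of Appendix~\ref{app:lower} with $\sigma^2$ in place of
$v$, and put the sign into a second input coordinate. For $x=(u,w)$, let
\[
\ell(\theta;x)=\tfrac12(\theta-2u)^2,\qquad
\psi(\theta;x)=\tfrac\alpha2(\theta-16w)^2 .
\]
The $j$-th sample after the shift is $(s\sqrt\epsilon,\,MZ_j/(16\alpha))$. Its
proxy gradient $\alpha\theta-MZ_j$ has mean $\alpha\nabla\ell(\theta)$ and
variance $\sigma^2$. Samples before the shift are independent copies of
$(0,\,\sigma Z^\circ/(16\alpha))$ with $Z^\circ$ a fair sign, so alignment and
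the variance bound hold there too. The inputs are bounded, so the Lipschitz and
norm conditions hold with finite constants. Coupling the signs so that
$\E|Z_j-Z^\circ|=b$ shows that the shift has size at most
\[
\sqrt\epsilon+\frac{Mb+(M-\sigma)}{16\alpha}\le\tfrac54\sqrt\epsilon\le\Delta_W/2 .
\]

Let $Z_1$ be a fresh sign of mean $sb$. Each later sign copies its predecessor
with probability $\varrho$, and is otherwise fresh. The sequence is stationary,
and a refresh makes its future independent of its past. The chance of no
refresh in $i$ steps is $\varrho^i$, so $\phi(i)\le\varrho^i$ for samples, and
hence for batches.

Let $n+1$ be the larger recovery complexity, again assumed finite. Then $n\ge1$
because $\theta_1=0$ fails. Let $K$ count the fresh signs among the first $nB$,
and let $z$ record their positions and values. Inequality \eqref{eq:cs} holds
for this $z$ with the same proof. The positions have the same law in both
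instances, so Jensen's inequality gives
\[
\sum_z\sqrt{p_+p_-}=\E\bigl[(1-b^2)^{K/2}\bigr]\ge(1-b^2)^{\E K/2}.
\]
Taking logarithms as before yields $\E K\ge H$. Since
$(1-\varrho)C_\phi=(1+\sqrt\varrho)(1+3\sqrt\varrho)\le8$,
\[
H\le\E K=1+(nB-1)(1-\varrho)\le1+8nB/C_\phi .
\]
Either hypothesis forces $8nB/C_\phi\ge1$, and therefore $H\le16nB/C_\phi$.
\end{proof}

\begin{remark}[Need for a Restriction]
In this variant, the bound cannot hold for all $C_\phi$ and $\epsilon$ with the
curvatures of the hard instances. Take $\alpha=L=\mu=1$ and $\zeta=0$. Then
$\nabla\psi(\theta)=\theta-\theta^\star$ and $\nabla\ell(\theta^\star)=0$. A
batch average has variance at most $\sigma^2$ under any correlation, so the
projection of $\theta_1-g_1$ onto $\N$ has mean squared distance at most
$\sigma^2$ from $\theta^\star$. An algorithm that stops there fails with
probability at most $\sigma^2/(2\epsilon)$. If $\sigma^2\le2\epsilon\delta$, it
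has $\tau\le2$ for every $C_\phi$. The unrestricted lower bound is thus a
statement about the oracle model of Definition~\ref{def:oracle}.
\end{remark}

\end{document}
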